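# Top-$k$ Decoding Beyond Separability and Dual Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ decoding truncates a next-token distribution to its $k$ largest entries and renormalizes. Noarov et al. derived it, and adaptive variants of it, from $\ell_0$-regularized Bregman projection. They proved that the optimal support is greedy and that the objective is discretely convex in $k$. Their theorems assume a separable generator, with further global conditions in the dual case. We extend both theorems and locate where convexity breaks down.

(i) Primal and dual decoding are greedy for every symmetric, strictly convex, continuously differentiable generator. (ii) The primal objective is convex in $k$ for non-separable generators $g(\sum_i\phi(q_i))$ under mild conditions that allow $g$ to be nonconvex. This covers the Rényi entropies of order below one and the pseudospherical scores. (iii) For separable dual decoding we give a sharp criterion. Suppose that $\phi''$ behaves like a power at the origin and at each of its finitely many zeros. Apart from ties at interior zeros, the objective is convex beyond a threshold depending only on $\phi$ if and only if $\phi''$ vanishes nowhere in $(0,1]$ to higher order than at the origin. At a tie, both outcomes occur.

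## 1 Introduction

A large language model (LLM) produces a probability vector $p$ over a vocabulary of $V$ tokens at every step of generation. Samplers such as top-$k$ [2] and top-$p$ [3] discard the tail of $p$ before drawing a token. Noarov et al. [1] model this operation as the search for a distribution that is close to $p$ in a Bregman divergence and pays a price $\lambda$ for each token kept. The decoder is *primal* or *dual* according to whether the unknown is the first or the second argument of the divergence.

Their main result is that this combinatorial problem has two structural properties. It is *greedy*: the best support of size $k$ consists of the top $k$ tokens. It is also *$k$-convex*: the optimal value is a convex sequence in $k$, so binary search finds the best $k$. Both properties are proved for separable generators $\sum_i\phi(q_i)$. The dual results also require "dual validity", which forces $t\phi''(t)$ to increase on all of $(0,1]$. Dual greediness requires one of two further conditions.

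**Non-separable generators.** Standard generators such as the Rényi entropies and the spherical score couple the coordinates. The proof of primal convexity in [1] uses a coordinatewise conjugate and does not apply to them. We prove convexity for a class containing these examples. We also show that symmetry and smoothness alone do not suffice.

**Eventual convexity.** Without dual validity, the dual objective can fail to be convex at any prescribed $k$. A logarithmic search, however, only needs convexity beyond a threshold independent of $p$, $V$ and $\lambda$. We show that this property is governed by the flatness of $\phi$ at the origin, compared with its flatness elsewhere. In particular, it holds for every $\phi\in C^3[0,1]$ with $\phi''>0$.

### 1.1 A roadmap of the results

Section 2 sets up the problem. Section 3 treats renormalization (Proposition 1), greedy selection (Theorem 2) and convexity in $k$ (Theorems 3–5). The main results are Theorems 3 and 5.

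| Property | Noarov et al. [1] | This paper |
|---|---|---|
| Primal, greedy | separable | symmetric |
| Dual, greedy | separable, dual valid, and one of two extra conditions | symmetric |
| Primal, $k$-convex | separable | composite, $g(\sum_i\phi(q_i))$ |
| Separable dual, $k$-convex | dual valid | eventual convexity without dual validity, with a matching converse |

Section 4 gives examples. All proofs are in the appendices.

## 2 Sparse Bregman decoding with symmetric generators

### 2.1 Preliminaries

Let $\Delta_V$ be the probability simplex, and let $p\in\Delta_V$ be sorted so that $p_1\ge\dots\ge p_V$. A *generator* is a continuous, strictly convex, permutation-invariant function $\Phi:\Delta_V\to\mathbb R$. Its Bregman divergence is
$$D_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle .$$
Gradients are taken relative to the simplex, so they are defined up to a constant vector.

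**Primal and dual decoding.** For $\lambda\ge0$, the decoder solves
$$\min_{q\in\Delta_V}\ \mathrm{Div}(q,p)+\lambda\|q\|_0. \tag{1}$$
In the primal case, $\mathrm{Div}(q,p)=D_\Phi(q,p)$, and we consider those $p$ at which $\Phi$ is differentiable. In the dual case, $\mathrm{Div}(q,p)=D_\Phi(p,q)$, and we assume $\Phi\in C^1(\Delta_V)$.

**Separable dual decoding.** By this we mean dual decoding with $\Phi(q)=\sum_i\phi(q_i)$, where $\phi\in C^1[0,1]\cap C^2(0,1)$ is strictly convex. (If $\phi'(0)=-\infty$, discarding a token of positive probability has infinite dual cost.) Subtracting an affine function, we take $\phi(0)=\phi'(0)=0$. With $f=\phi'$ and $w=\phi''$,
$$D_\Phi(p,q)=\sum_i d(p_i,q_i),\qquad d(x,y)=\int_x^y(t-x)\,w(t)\,dt. \tag{2}$$

### 2.2 The cost of a support size

Define
$$L(k)=\min\{\mathrm{Div}(q,p):q\in\Delta_V,\ \|q\|_0\le k\},\qquad \mathrm{cost}(k)=L(k)+\lambda k .$$
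The value of (1) is $\min_k\mathrm{cost}(k)$. For $2\le k\le V-1$, the cost is *convex at $k$* if
$$L(k-1)+L(k+1)\ge2L(k). \tag{3}$$

**Definition.** A decoder is *$k$-convex* if (3) holds for all $V$, $p$ and $2\le k<V$. It is *eventually $k$-convex* if there is a threshold $k_0\ge2$, depending only on the generator, such that (3) holds for all $V$, $p$ and $k_0\le k<V$.

If (3) fails, choose $\lambda$ strictly between $L(k-1)-L(k)$ and $L(k)-L(k+1)$. Then $k$ is a strict local maximum of the cost. Each counterexample to convexity below is therefore also a counterexample to unimodality.

## 3 Efficient search for primal and dual decoders

### 3.1 Dual renormalization on a fixed support

Let $x\in[0,1]^k$ satisfy $\sum_ix_i\le1$. A *dual renormalization* of $x$ is a minimizer of $\sum_id(x_i,q_i)$ over $q\in\Delta_k$. This problem is nonconvex in general. For large $k$, monotonicity of $tw(t)$ near the origin is enough to reduce it to a convex one.

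**Assumption 1 (Local dual validity).** The function $w$ is positive and $C^1$ on $(0,1]$, and $tw(t)$ is nondecreasing on $(0,2\tau]$ for some $\tau\in(0,\frac12]$.

Let $\mu=\min_{[\tau,1]}w$, and choose $\delta\in(0,\tau]$ with $\delta|w'|\le w$ on $[\tau,1]$. Let $k_1$ be the least positive integer with $2/k_1\le\delta$ and $f(2/k_1)<\delta\mu/4$. Put
$$I(x)=[x,\max\{2\tau,x+\delta\}]\cap[0,1].$$

**Proposition 1 (Localization).** *Under Assumption 1, $d(x,\cdot)$ is convex on $I(x)$ for every $x\in[0,1]$. For $k\ge k_1$, every dual renormalization $q$ of $(x_1,\dots,x_k)$ satisfies $q_i\in I(x_i)$ for all $i$.*

The proof is in Appendix A.

### 3.2 Greedy property: Symmetry suffices

**Theorem 2 (Greedy selection).** *For any generator, in both the primal and the dual case, every minimizer $q$ of (1) satisfies*
$$p_i>p_j\ \Longrightarrow\ q_i\ge q_j .$$
*In particular, its support is a set of top entries of $p$. Moreover, each $L(k)$ is attained at a vector with $q_1\ge\dots\ge q_k$ and $q_i=0$ for $i>k$.*

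We call such a vector a *sorted minimizer* for $L(k)$. The theorem shows that our cost agrees with that of [1], which is defined using the top $k$ tokens. The proof (Appendix B) is a transposition argument of a classical kind; see Section 5.

### 3.3 $k$-convexity: When binary search is valid

**Primal decoding.** Call a generator *composite* if
$$\Phi(q)=g(A(q)),\qquad A(q)=\sum_i\phi(q_i).$$
Here $\phi$ is continuous and convex on $[0,1]$ with $\phi(0)=0$. The function $g$ is nondecreasing on an interval containing the values of $A$ on all simplices $\Delta_n$.

**Theorem 3 (Primal $k$-convexity).** *Primal decoding with a composite generator is $k$-convex under either of the following conditions.*

- **(P1)** *$g$ is convex.*
- **(P2)** *$\phi\in C^1[0,1]\cap C^2(0,1)$ with $\phi''>0$; $g\in C^2$ with $g'>0$; and $g\circ A$ is convex on $\Delta_n$ for every $n$.*

The primal convexity theorem of [1] is the case $g(s)=s$ of (P1). Beyond regularity, (P2) asks only that the formula define a convex function for every vocabulary size.

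**Dual decoding.** We first give sufficient conditions.

**Theorem 4 (Dual $k$-convexity).** *Consider separable dual decoding.*

1. *If $tw(t)$ is nondecreasing on $(0,1)$, the decoder is $k$-convex.*
2. *Under Assumption 1, it is eventually $k$-convex with $k_0=k_1+1$.*

Part 1 is the dual convexity theorem of [1] with less regularity. Part 2 imposes no shape condition away from the origin. To find where eventual convexity ends, we now let $w$ vanish.

**Assumption 2 (Power-law curvature).** There are a finite set $Z\subset(0,1]$ and exponents $r_0>-1$ and $r_z>0$ $(z\in Z)$ such that
$$w(t)=v(t)\,t^{r_0}\prod_{z\in Z}|t-z|^{r_z}.$$
Here $v$ is positive and continuous on $[0,1]$, is $C^1$ on $(0,1]$, and satisfies $tv'(t)\to0$ as $t\downarrow0$.

This includes every strictly convex $\phi$ that is real-analytic on a neighborhood of $[0,1]$, and the $\alpha$-entropies with $\alpha>1$. Call $z\in Z$ *tied* if $z<1$ and $r_z=r_0$. At a tied zero, put $\varrho_z=\lim_{s\downarrow0}w(s)/w(z-s)\in(0,\infty)$.

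**Theorem 5 (Criterion for eventual dual convexity).** *Let Assumption 2 hold. If there is no tied zero, then*
$$\text{dual decoding is eventually }k\text{-convex}\iff r_z\le r_0\ \text{ for all }z\in Z .$$
*More generally, there are constants $0<c_1<c_2<\infty$, depending only on $r_0$ and $Z$, such that:*

1. *If $r_z\le r_0$ for all $z\in Z$, and $\varrho_z\le c_1$ at every tied zero, the decoder is eventually $k$-convex.*
2. *If $r_z>r_0$ for some $z\in Z$, or $\varrho_z\ge c_2$ at some tied zero, it is not.*

The factor $v$ can give the ratios $\varrho_z$ any positive values, so the exponents alone cannot decide a tie. The next result shows that other qualifications in our theorems are also needed.

**Proposition 6 (Limits of $k$-convexity).**

1. *Finiteness of $\phi'(0)$ cannot be dropped from (P2).*
2. *There is a smooth generator on $\Delta_3$ for which the primal cost violates (3).*
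3. *For each $k\ge2$, there is $\phi\in C^\infty[0,1]$ with $\phi''>0$ whose dual cost violates (3) at $k$ for some $p$. Thus no single $k_0$ serves all generators.*

**Consequences for computation.** For an eventually $k$-convex decoder, try each $k<k_0$ and use binary search on the rest. This finds a globally optimal $k$ with $k_0+O(\log V)$ evaluations of $L$.

Under Theorem 3, each evaluation is a convex program. Under Assumption 1, it is a separable convex program when $k\ge k_1$, and a possibly nonconvex problem in fewer than $k_1$ variables otherwise. Under Assumption 2, the nonconvexity is confined to a number of coordinates bounded in terms of $\phi$ (Appendix D.2).

**Proof ideas.** Under (P2), we fix the masses of tokens $k$ and $k+1$ and optimize over the first $k-1$ tokens. A single kernel gives both the mixed derivative of the optimal value and the motion of the optimizer. The kernel is positive while the first $k-1$ masses dominate the last two, and its positivity preserves this ordering.

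In the dual case, we recombine optimizers of sizes $k-1$ and $k+1$ into two vectors of size $k$. Coordinates with a nonconvex loss are not interpolated, which is harmless if they move little in total. For the converse, we place one token just below a very flat point of $\phi$. It absorbs the discarded mass so cheaply that further tokens help appreciably only in large numbers.

## 4 Examples: Rényi, spherical and Beta decoding

**Rényi decoding.** For $0<\alpha<1$, the generator $\frac1{\alpha-1}\log\sum_iq_i^\alpha$ satisfies (P1), with $\phi(t)=-t^\alpha$ and $g(s)=-\log(-s)/(1-\alpha)$. Its primal decoder is greedy and $k$-convex on strictly positive $p$.

**Spherical decoding.** For $\alpha>1$ and $\beta\ge1$, the generator $\|q\|_\alpha^\beta$ satisfies (P2), with $\phi(t)=t^\alpha$ and $g(s)=s^{\beta/\alpha}$. The choice $\beta=1$ gives the pseudospherical scores [4], for which $g$ is strictly concave.

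For $\Phi=\|\cdot\|_2$ there is a closed form. Put $S_k=\sum_{i\le k}p_i$ and
$$\nu_k=\frac1k\Big(\sqrt{S_k^2+k\textstyle\sum_{i>k}p_i^2}-S_k\Big),\qquad\text{so that}\qquad\sum_{i\le k}(p_i+\nu_k)^2=\|p\|_2^2 .$$
Here $D_\Phi(q,p)=\|q\|_2-\langle p,q\rangle/\|p\|_2$. On $\Delta_k$, Cauchy–Schwarz gives $\langle p,q\rangle+\nu_k\le\|p\|_2\|q\|_2$. Hence $L(k)=\nu_k/\|p\|_2$, attained at $q_i=(p_i+\nu_k)/(S_k+k\nu_k)$.

**Beta decoding.** Take $w(t)=t^{\alpha-2}(1-t)^{\beta-2}$ with $\alpha,\beta>1$. These are the Beta weights of [5], and $\beta=2$ gives the $\alpha$-decoders of [1]. Dual validity fails whenever $\beta>2$. By our theorems, every dual decoder in this family is greedy, and
$$\text{it is eventually }k\text{-convex}\iff\beta\le\max\{2,\alpha\}.$$

## 5 Related work

**Sparse projection.** The closest work is [1], from which we take the decoding problem and the two structural properties. Kyrillidis et al. [6] proved greedy selection for Euclidean projection onto the sparse simplex. Beck and Hallak [7] treated the Euclidean $\ell_0$ proximal map over symmetric sets, and their second order monotonicity is a precursor of $k$-convexity. Pan and Yan [8] established greediness and convexity in the support size for the KL divergence.

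**Rearrangement and exchange.** Euclidean projections onto permutation-invariant sets preserve order [9], and sorting is optimal for identically separable Bregman divergences [10]. Theorem 2 applies the same idea to symmetric generators. Our recombination of two optimizers is in the spirit of the exchange arguments of discrete convex analysis [11].

**Generalized entropies.** Up to sign, composite generators are the $(h,\phi)$-entropies of [12]. We know of no earlier $k$-convexity theorem for this class, nor of an earlier criterion for eventual dual convexity.

**LLM decoding.** Ji et al. [13] express several samplers as regularized score maximization over the simplex. Their objective differs from (1).

## 6 Discussion

Greedy selection follows from symmetry, whereas $k$-convexity depends on finer properties of the generator. Three questions remain.

*Ties.* Theorem 5 does not decide tied zeros with $c_1<\varrho_z<c_2$.

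*Non-separable dual decoding.* These decoders are greedy, but we have no convexity criterion for them.

*Empirical behavior.* We have not tested the new decoders on language models.

## Appendix A. Localization of dual renormalization

Write $h(y)=d(0,y)=yf(y)-\phi(y)$ and $\theta_x(t)=(t-x)w(t)=\partial_td(x,t)$. The functions $\phi$, $f$ and $h$ are nonnegative and increasing.

**Lemma A.1.**

- (a) *Every dual renormalization $q$ of $x$ satisfies $q_i\ge x_i$ for all $i$.*
- (b) *If $y\le y'$, then $d(x,y')-d(x,y)\le h(y')\le y'f(y')$.*
- (c) *If $tw(t)$ is nondecreasing on $(0,T)$ and $x\le T$, then $d(x,\cdot)$ is convex on $[x,T]$.*

*Proof.* (a) The function $d(x,\cdot)$ strictly decreases on $[0,x]$ and strictly increases on $[x,1]$. If $q_i<x_i$, then some $q_j>x_j$, because $\sum_lq_l\ge\sum_lx_l$. Moving a little mass from $j$ to $i$ lowers both terms.

(b) Integrate $\theta_x(t)\le tw(t)$, and use $h,\phi\ge0$.

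(c) On $(x,T)$, $\theta_x(t)=(1-x/t)\cdot tw(t)$ is a product of nonnegative nondecreasing functions. ∎

*Proof of Proposition 1.* If $x+\delta\le2\tau$, convexity on $I(x)$ follows from Lemma A.1(c). Otherwise $x>\tau$, and $\theta_x'=w+(t-x)w'\ge0$ on $I(x)$ by the choice of $\delta$.

Let $k\ge k_1$, and suppose $q_i>\max\{2\tau,x_i+\delta\}$. A smallest coordinate $q_j$ satisfies $q_j\le1/k\le\delta/2$, so $j\ne i$. Move mass $1/k$ from $i$ to $j$. On $[q_i-1/k,q_i]$ we have $t\ge\tau$ and $t-x_i\ge\delta/2$, so term $i$ falls by at least $\delta\mu/(2k)$. By Lemma A.1(b), term $j$ rises by at most $(2/k)f(2/k)<\delta\mu/(2k)$. This contradicts optimality. The lower bound $q_i\ge x_i$ is Lemma A.1(a). ∎

## Appendix B. Proof of the greedy property in Theorem 2

Let $\sigma$ transpose coordinates $i$ and $j$, and write $G=\nabla\Phi$. Symmetry gives $G(\sigma y)=\sigma G(y)$ up to a constant vector. In particular, $G_i(y)=G_j(y)$ if $y_i=y_j$. If $y_i\ne y_j$, strict convexity gives
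$$0<D_\Phi(\sigma y,y)=(G_i(y)-G_j(y))(y_i-y_j). \tag{4}$$
Direct calculation gives
$$D_\Phi(q,p)-D_\Phi(\sigma q,p)=(G_i(p)-G_j(p))(q_j-q_i),$$
$$D_\Phi(p,q)-D_\Phi(p,\sigma q)=(G_j(q)-G_i(q))(p_i-p_j).$$
If $p_i>p_j$ and $q_i<q_j$, both expressions are positive by (4). Since $\|\sigma q\|_0=\|q\|_0$, such a $q$ solves neither (1) nor the problem defining $L(k)$.

If $p_i=p_j$, both expressions vanish. We may therefore sort a minimizer within each block of equal $p_i$, which yields a sorted minimizer. ∎

## Appendix C. Proof of primal convexity in Theorem 3

Put $y=\nabla\Phi(p)$ and $F(q)=\Phi(q)-\langle y,q\rangle$, so that $D_\Phi(q,p)=F(q)-F(p)$. By Appendix B, $y_1\ge\dots\ge y_V$. Let $a$ and $b$ be sorted minimizers for $L(k-1)$ and $L(k+1)$. If $b_{k+1}=0$, then $L(k+1)=L(k)\le L(k-1)$ and (3) holds. So assume $b_{k+1}>0$.

### C.1 Proof under (P1)

Define a $k$-sparse $c\in\Delta_V$ by $c_i=(a_i+b_i)/2$ for $i<k$ and $c_k=(b_k+b_{k+1})/2$. Convexity of $\phi$ and $\phi(0)=0$ give $2A(c)\le A(a)+A(b)$. As $g$ is convex and nondecreasing, $2\Phi(c)\le\Phi(a)+\Phi(b)$. Also $2\langle y,c\rangle\ge\langle y,a+b\rangle$, because $y_k\ge y_{k+1}$. Hence $2F(c)\le F(a)+F(b)$, which implies (3). ∎

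### C.2 Proof under (P2)

Replace $\phi(t)$ by $\phi(t)-\phi'(0)t$ and $g(s)$ by $g(s+\phi'(0))$. This leaves $\Phi$ unchanged on every simplex. Now $f=\phi'$ is strictly increasing with $f(0)=0$, and the values of $A$ on simplices fill $(0,\phi(1)]$.

Let $n=k-1$. Consider a probability vector $q=(u_1,\dots,u_n,s,t,0,\dots,0)$ with $u_i,s,t>0$. At this point put $f_i=f(u_i)$, $w_i=\phi''(u_i)$, and
$$\gamma=\frac{g''(A(q))}{g'(A(q))},\qquad R=\sum_{i\le n}\frac1{w_i},\qquad \bar f=\frac1R\sum_{i\le n}\frac{f_i}{w_i},\qquad S=\sum_{i\le n}\frac{(f_i-\bar f)^2}{w_i}.$$

**Step 1: A lower bound on $\gamma$.** Given $x\in(0,1)^{k+1}$ with $\sum_ix_i\le1$, append $N$ entries equal to $(1-\sum_ix_i)/N$. This is an affine map into a simplex. The contribution of the new entries to $A$ tends to $0$ as $N\to\infty$, because $\phi(0)=f(0)=0$. Hence $x\mapsto g(A(x))$ is a pointwise limit of convex functions on this full-dimensional set.

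Its Hessian is therefore positive semidefinite, by continuity also where $\sum_ix_i=1$. Testing the Hessian at $(u,s,t)$ on the vector $(f_1/w_1,\dots,f_n/w_n,0,0)$ gives $M+\gamma M^2\ge0$, where $M=\sum_if_i^2/w_i=S+R\bar f^2>0$. Thus
$$1+\gamma S+\gamma R\bar f^2\ge0. \tag{5}$$
It follows that $1+\gamma S>0$. This is immediate if $\gamma\ge0$, and follows from (5) if $\gamma<0$.

**Step 2: A positive kernel.** Define
$$K(x,x')=\frac1R+\frac{\gamma}{1+\gamma S}\,(\bar f-f(x))(\bar f-f(x')).$$
We claim that
$$K(x,x')>0\quad\text{whenever }0<x,x'\le\min_iu_i. \tag{6}$$
Indeed, both factors $\bar f-f(\cdot)$ then lie in $[0,\bar f)$. This settles the case $\gamma\ge0$. If $\gamma<0$, then $K(x,x')>1/R+\gamma\bar f^2/(1+\gamma S)\ge0$ by (5).

**Step 3: Sensitivity of the optimizer.** For $s,t\ge0$ with $s+t<1$, let
$$U(s,t)=\min\Big\{F(u,s,t,0,\dots,0):u\ge0,\ \sum_{i\le n}u_i=1-s-t\Big\}.$$
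The minimizer $u(s,t)$ is unique by strict convexity, so $u$ and $U$ are continuous by the maximum theorem. The minimizer is sorted, since swapping an inverted pair does not increase $F$. In particular, $u_n=\min_iu_i$.

Suppose $s,t,u_n>0$. If $\sum_i\xi_i=0$, Cauchy–Schwarz gives $(\sum_if_i\xi_i)^2\le S\sum_iw_i\xi_i^2$. Hence the Hessian of $F$ in $u$ satisfies
$$g'\cdot\Big[\sum_iw_i\xi_i^2+\gamma\Big(\sum_if_i\xi_i\Big)^2\Big]\ge g'\cdot\min\{1,1+\gamma S\}\sum_iw_i\xi_i^2 ,$$
so it is positive definite on such directions. The implicit function theorem therefore applies to the Lagrange equations
$$g'(A)f(u_i)=y_i+\nu\quad(i\le n),\qquad\sum_iu_i=1-s-t .$$
By convexity their local solution is the minimizer, so $u$ is $C^1$ near $(s,t)$.

Let a dot denote $\partial/\partial t$, and put $\ell=\log g'(A)$. Differentiating the Lagrange equations shows that $w_i\dot u_i+f_i\dot\ell$ does not depend on $i$, and that $\sum_i\dot u_i=-1$. Hence
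$$w_i\dot u_i=-\frac1R+(\bar f-f_i)\dot\ell .$$
Substituting into $\dot\ell=\gamma\big(\sum_if_i\dot u_i+f(t)\big)$ gives $\dot\ell=\gamma\big(f(t)-\bar f-S\dot\ell\big)$. The computation for $s$ is identical, so
$$\dot\ell=-\frac{\gamma(\bar f-f(t))}{1+\gamma S},\qquad\partial_tu_i=-\frac{K(u_i,t)}{w_i},\qquad\partial_su_i=-\frac{K(u_i,s)}{w_i}. \tag{7}$$
The envelope theorem gives $\partial_sU=g'(A)(f(s)-f_n)+y_n-y_k$. Differentiating in $t$ and using (7),
$$\partial_t\partial_sU=g'(A)\big[\dot\ell\,(f(s)-f_n)+K(u_n,t)\big]=g'(A)\,K(s,t). \tag{8}$$

**Step 4: The ordering persists.** We claim that $u_n\ge b_k$ on $Q=(0,b_k]\times(0,b_{k+1}]$. At the corner $(b_k,b_{k+1})$ we have $u=(b_1,\dots,b_n)$, so the claim holds there.

Follow the segment from this corner to any other point of $Q$. Along it, $s$ and $t$ are nonincreasing and at least one strictly decreases. At any point where $u_n\ge b_k$, we have $u_n\ge\max\{s,t\}$, so by (6) and (7) the derivative of $u_n$ along the segment is strictly positive. The maximal initial part of the segment on which $u_n\ge b_k$ is closed, and by this derivative it cannot stop before the endpoint. This proves the claim.

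By (6) and (8), $\partial_t\partial_sU>0$ on $Q$. Integrate over $[\varepsilon,b_k]\times[\varepsilon,b_{k+1}]$ and let $\varepsilon\downarrow0$:
$$U(0,0)+U(b_k,b_{k+1})\ge U(b_k,0)+U(0,b_{k+1}).$$
The left side is $F(a)+F(b)$. Each term on the right is the value of $F$ at a $k$-sparse probability vector. Subtracting $2F(p)$ gives (3). ∎

## Appendix D. Proof of dual convexity in Theorems 4 and 5

Let $a$ and $b$ be sorted minimizers for $L(k-1)$ and $L(k+1)$. By Lemma A.1(a), $a_i\ge p_i$ for $i<k$ and $b_i\ge p_i$ for $i\le k+1$. Put $\eta=b_k\le1/k$. Let $E$ be the set of $i<k$ for which $d(p_i,\cdot)$ is not convex on the interval between $a_i$ and $b_i$.

### D.1 Two exchange lemmas

**Lemma D.1.** *If $e:=\sum_{i\in E}(a_i-b_i)\le\eta$, then (3) holds.*

*Proof.* As in Appendix C, we may assume $b_{k+1}>0$. Put $\omega=b_{k+1}/(b_k+b_{k+1}-e)\in(0,1]$. Define
$$c_i=\begin{cases}b_i+\omega(a_i-b_i),&i<k,\ i\notin E,\\ b_i,&i\in E\cup\{k\},\\ 0,&i>k,\end{cases}\qquad c'=a+b-c .$$
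Both vectors are nonnegative. Both sum to one, because $\sum_{i<k,\,i\notin E}(a_i-b_i)=b_k+b_{k+1}-e$. Both are $k$-sparse, because $c_{k+1}=c'_k=0$.

For $i<k$ outside $E$, convexity gives
$$d(p_i,c_i)+d(p_i,c_i')\le d(p_i,a_i)+d(p_i,b_i).$$
For every other $i$, we have $\{c_i,c_i'\}=\{a_i,b_i\}$, so equality holds. Summing over $i$ gives (3). ∎

*Proof of Theorem 4.* In both parts $E=\varnothing$, so Lemma D.1 applies. In part 1 this follows from Lemma A.1(c). In part 2 it follows from Proposition 1, applied with sizes $k-1$ and $k+1$. ∎

For $i<k$, put $y_i=\max\{a_i,b_i\}$, $\sigma_i=y_i-p_i$ and $s_i=\min\{\eta,\sigma_i\}$. Note that $|a_i-b_i|\le\sigma_i$.

**Lemma D.2.** *If (3) fails, then $\eta>0$ and, for every $i<k$,*
$$\sigma_i\int_{y_i-s_i/2}^{y_i}w(t)\,dt\le6\eta f(2\eta). \tag{9}$$

*Proof.* Failure of (3) forces $\eta\ge b_{k+1}>0$. In $b$, move all the mass of token $k+1$ to token $k$. Since $d(p_{k+1},0)=\phi(p_{k+1})\le\phi(\eta)$, Lemma A.1(b) gives
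$$L(k-1)-L(k)<L(k)-L(k+1)\le h(2\eta)+\phi(\eta). \tag{10}$$

Let $X=d(p_i,y_i)-d(p_i,y_i-s_i)$. If $y_i=b_i$, move mass $s_i$ from token $i$ to token $k$ in $b$. Optimality of $b$ gives $X\le h(2\eta)$.

If $y_i=a_i$, make the same move in $a$. The result is $k$-sparse, so $L(k)\le L(k-1)-X+h(\eta)$.

Using (10), in both cases
$$X\le h(2\eta)+\phi(\eta)+h(\eta)=h(2\eta)+\eta f(\eta)\le3\eta f(2\eta).$$
Finally, $t-p_i\ge\sigma_i/2$ on $[y_i-s_i/2,y_i]$, so (2) shows that $X$ is at least half the left side of (9). ∎

### D.2 Proof of Theorem 5, part 1

The logarithmic derivative of $tw(t)$ is $(1+r_0+o(1))/t$ as $t\downarrow0$. Hence $tw(t)$ increases on some interval $(0,2\tau]$. By Lemma A.1(c), each $i\in E$ has $y_i>2\tau$. As $y_i\le1/i$, only indices $i<1/(2\tau)$ can lie in $E$.

Put $z_*=\min(Z\cup\{1\})$ and
$$c_1=\frac{(z_*/2)^{2+r_0}}{3\cdot8^{1+r_0}} .$$
Suppose that (3) fails along a sequence of instances with $k\to\infty$. Then $\eta\to0$. Pass to a subsequence on which $E$ is constant and $y_i$ converges for each $i\in E$.

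Fix $i\in E$, and let $\zeta=\lim y_i\ge2\tau$. Set $r=r_\zeta$ if $\zeta\in Z$, and $r=0$ otherwise. There are positive constants $B_0,B_\zeta$ such that $w(t)\sim B_0t^{r_0}$ at $0$ and $w(t)\sim B_\zeta|t-\zeta|^r$ at $\zeta$. In particular, $f(2\eta)\sim B_0(2\eta)^{1+r_0}/(1+r_0)$.

The integral of $|t-\zeta|^r$ over any interval of length $s/2$ is at least $2(s/4)^{1+r}/(1+r)$. With $\xi=\sigma_i/\eta$, inequality (9) therefore gives
$$\xi\min\{1,\xi\}^{1+r}\le(C+o(1))\frac{B_0}{B_\zeta}\,\eta^{r_0-r},\qquad C=3\cdot4^{1+r}\,2^{1+r_0}\,\frac{1+r}{1+r_0}. \tag{11}$$

*Case 1: $\zeta\notin Z$.* By (11), $\sigma_i\le\max\{\eta,O(\eta^{1+r_0})\}\to0$. The interval $[p_i,y_i]$ thus shrinks to $\zeta$, near which $w$ is positive and $C^1$. For large $k$, we get $\theta_{p_i}'=w+(t-p_i)w'>0$ on this interval. This contradicts $i\in E$.

*Case 2: $\zeta=1\in Z$.* Since $r\le r_0$, (11) gives $\sigma_i=O(\eta)$. Also $1-p_i\ge1-b_i\ge(k-1)\eta$. Hence, uniformly for $t\in[p_i,y_i]$,
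$$\frac{t-p_i}{1-t}\le\frac{\sigma_i}{(k-1)\eta-\sigma_i}\to0 .$$
Near $1$ we have $w'/w=-r/(1-t)+O(1)$. So $\theta'_{p_i}=(1+o(1))w>0$ on $[p_i,y_i]$, again contradicting $i\in E$.

*Case 3: $\zeta\in Z\setminus\{1\}$.* If $r<r_0$, then (11) gives $\xi\to0$. If $r=r_0$, the right side of (11) tends to $3\cdot8^{1+r_0}\varrho_\zeta\le(z_*/2)^{2+r_0}$. Either way, $\limsup\xi\le z_*/2$.

Every $i\in E$ therefore falls under Case 3. Since $y_i\le1/i$, it satisfies $i\le1/\zeta\le1/z_*$. Consequently
$$\sum_{i\in E}(a_i-b_i)\le\sum_{i\in E}\sigma_i\le\big(\tfrac12+o(1)\big)\eta .$$
By Lemma D.1, (3) holds far along the subsequence, a contradiction. ∎

### D.3 Proof of Theorem 5, part 2

Let $z$ be the zero in the hypothesis, and put $r=r_z>0$. Define $B_0$ and $B_z$ as above. Suppose that the decoder is eventually $k$-convex with threshold $k_0$.

**Step 1: The instances.** If $z<1$, fix $N\ge k_0$ so large that $\pi:=(1-z)/N<\min Z$. Then $w(\pi)>0$. If $z=1$, let $N=0$. For small $\varepsilon>0$, let $p$ have one entry $z-\varepsilon$, $N$ entries $\pi$, and $M$ entries $\varepsilon/M$.

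Fix $j\ge1$ and let $M\to\infty$. We have $M\phi(\varepsilon/M)\to0$, and $d$ is uniformly continuous. By Theorem 2, $L(N+1+j)$ therefore converges to
$$\ell_\varepsilon(j)=\min_{(q,q')\in\Delta_{N+1+j}}\Big\{d(z-\varepsilon,q_0)+\sum_{i=1}^Nd(\pi,q_i)+\sum_{l=1}^jh(q_l')\Big\}.$$
Inequality (3) passes to the limit. So $\ell_\varepsilon$ is a convex sequence on $\{j\ge1\}$ if $z<1$, and on $\{j\ge k_0\}$ if $z=1$.

**Step 2: A scaling limit.** By Lemma A.1(a), a minimizer has the form
$$q_0=z-\varepsilon u,\qquad q_i=\pi+\varepsilon m_i,\qquad\sum_lq'_l=\varepsilon t,$$
with $m_i,t\ge0$ and $t+\sum_im_i=u\le1$. Since $h$ is convex near $0$, we may take all $q_l'$ equal. Define
$$H(u)=\int_u^1(1-s)s^r\,ds,\qquad J_\varepsilon=\Big(\frac{B_0}{B_z}\,\varepsilon^{r_0-r}\Big)^{1/(1+r_0)}.$$
Divide the objective by $B_z\varepsilon^{2+r}$ and let $\varepsilon\to0$. Uniformly in $u$, $m_i$ and $t$:

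- the first term is $H(u)+o(1)$;
- the second is at least a positive constant times $\varepsilon^{-r}\sum_im_i^2$, and vanishes when all $m_i=0$;
- the third is $(1+o(1))\,(J_\varepsilon/j)^{1+r_0}\,t^{2+r_0}/(2+r_0)$.

The choice $u=0$ shows that the normalized minimum is bounded. Hence $m_i\to0$ and $u-t\to0$ at the minimizer. It follows that, whenever $j_\varepsilon/J_\varepsilon\to\kappa\in(0,\infty)$,
$$\frac{\ell_\varepsilon(j_\varepsilon)}{B_z\varepsilon^{2+r}}\longrightarrow\Gamma(\kappa):=\min_{0\le u\le1}\Big\{H(u)+\frac{u^{2+r_0}}{(2+r_0)\kappa^{1+r_0}}\Big\}. \tag{12}$$
The upper bound in (12) comes from taking all $m_i=0$.

**Step 3: The limit is not convex.** The function $\Gamma$ is continuous, and the choice $u=1$ shows that $\Gamma(\kappa)\to0$ as $\kappa\to\infty$. Comparing a minimizer $u$ in (12) with $0$ gives
$$\frac{u^{2+r_0}}{(2+r_0)\kappa^{1+r_0}}\le H(0)-H(u)\le u^{1+r}\le u .$$
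Thus $u=O(\kappa)$, and
$$0\le H(0)-\Gamma(\kappa)\le u^{1+r}=O(\kappa^{1+r}).$$
So $\Gamma$ extends to $0$ with value $H(0)>0$ and right derivative $0$. A convex function with these properties is at least $H(0)$ everywhere. Hence $\Gamma$ is not convex.

**Step 4: Back to integers.** Choose $0<\kappa_1<\kappa_2<\kappa_3$ such that $\Gamma(\kappa_2)$ lies strictly above the chord between $\kappa_1$ and $\kappa_3$. By continuity there is $J_0$, depending only on $r$ and $r_0$, such that the same holds for the three points $\lceil\kappa_lJ\rceil/J$ whenever $J\ge J_0$. Put $j_l=\lceil\kappa_lJ_\varepsilon\rceil$ for $l=1,2,3$.

If $r>r_0$, then $J_\varepsilon\to\infty$. For small $\varepsilon$, all $j_l$ exceed $k_0$, and (12) contradicts the convexity of $\ell_\varepsilon$.

If $z$ is tied, then $J_\varepsilon=\varrho_z^{1/(1+r_0)}$ is constant. Take $c_2=\max\{J_0^{1+r_0},2c_1\}$. Then $\varrho_z\ge c_2$ gives $J_\varepsilon\ge J_0$, and (12) contradicts the convexity of $\ell_\varepsilon$ on $\{j\ge1\}$. ∎

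## Appendix E. Proof of Proposition 6

Take $p$ uniform throughout, and let $\mathbf u_k$ denote the uniform distribution on the first $k$ tokens. In the primal case, $\nabla\Phi(p)$ is a constant vector. Symmetry and convexity then give $L(k)=\Phi(\mathbf u_k)-\Phi(\mathbf u_V)$.

*Part 1.* Let $0<\alpha<\frac12$, $\phi(t)=-t^\alpha$ and $g(s)=-(-s)^{1/\alpha}$. By the reverse Minkowski inequality, $\Phi(q)=-(\sum_iq_i^\alpha)^{1/\alpha}$ is strictly convex on every simplex. All of (P2) holds except that $\phi'(0)=-\infty$. Here $L(k)=V^{1/\alpha-1}-k^{1/\alpha-1}$, which is strictly concave in $k$.

*Part 2.* On $\Delta_3$, let
$$\Phi(q)=\frac1M\log\sum_{i<j}e^{M(q_i+q_j)}+\frac1M\|q\|_2^2 .$$
As $M\to\infty$, this converges to the sum of the two largest entries. Hence $(L(1),L(2),L(3))\to(\frac13,\frac13,0)$, and (3) fails for large $M$.

*Part 3.* Let $w=\frac12+\psi$, where $\psi\ge0$ is smooth, is supported in $(\frac1{k+1},\frac1k)$, and satisfies $\int t\psi(t)\,dt=1$. As $V\to\infty$,
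$$L(j)\to\min_{q\in\Delta_j}\sum_ih(q_i),\qquad h(y)=\frac{y^2}4+\int_0^yt\psi(t)\,dt .$$
For $j\le k$ this limit lies in $[1,\frac54]$, since some entry is at least $1/k$ and a point mass costs $\frac54$. For $j=k+1$ it is at most $\frac14$, by taking $q=\mathbf u_{k+1}$. The limiting second difference at $k$ is therefore at most $\frac54-2+\frac14<0$. ∎
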